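# Diminishing Returns Under Stock-Outs Characterize the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy algorithms for dynamic assortment planning rest on a property that Aouad, Levi and Segev (2018) established for the Multinomial Logit (MNL) model: inventory has diminishing returns, even though customers substitute as products stock out. We ask what this property reveals about the customers. We consider all *nondegenerate* choice models, meaning that every offered product has a positive choice probability and that withdrawing it strictly raises the no-purchase probability. Among these, expected sales are submodular for every number of customers *only if* the model is a Markov chain choice model. This is the converse of a recent theorem of Sun and Udwani (2026). For every other nondegenerate model, expected sales to $M$ customers are at distance $\Omega(M)$ from all submodular functions.

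For nondegenerate models that are also regular, the characterization is stable. We give an exact formula for the largest violation of submodularity, and show that it bounds the distance to a Markov chain model, up to a factor that depends only on the smallest diversion ratio to the no-purchase option. When submodularity is required only up to a capacity of $C$ units, this distance is exponentially small in $C$ (other parameters being fixed), and it need not be zero. As an application, no mixture of two distinct MNL models with positive weights on four or more products has submodular sales for every number of customers.

**Keywords:** Inventory management, dynamic substitution, submodularity, Markov chain choice model, mixed logit.

## 1 Introduction

A retailer who stocks substitutable products for a selling season does not control the assortment that most customers see. Products sell out at random times, and each stock-out redirects demand toward those that remain. The value of one additional unit therefore depends on a cascade of later substitutions, which makes the expected revenue hard to analyze (Mahajan and van Ryzin 2001).

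Aouad, Levi and Segev (2018) found structure in this cascade under MNL preferences. Their Lemmas 3.6 and 3.8 show that if the single-customer revenue is monotone within the capacity bound, then the revenue of the whole season is monotone and submodular within that bound, for any demand distribution. We call this the *transfer property*. With unit prices, it says that expected sales are submodular. Their paper closes by asking whether such properties can be used for the Markov chain choice model, or for mixtures of MNL models. Sun and Udwani (2026), looking for further models with submodular sales, proved that Markov chain models qualify.

All of this work starts from a choice model and derives diminishing returns. We ask the reverse question, which to our knowledge has not been studied: *if inventory has diminishing returns, how must the customers be choosing?* Submodularity is a system of inequalities, so one might expect it to hold on a large set of models, including all small perturbations of MNL. In fact, these inequalities force equalities. Of the $n2^{n-1}$ degrees of freedom in a nondegenerate choice model on $n$ products, only $n^2$ survive.

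### 1.1 Results and techniques

All results concern nondegenerate choice models, defined in Section 1.2. These include every random utility model in which all rankings have positive probability.

**The characterization.** In Section 3, we prove that three properties are equivalent: being a Markov chain model, having the transfer property, and having submodular expected sales for every number of customers. We assume neither random utility nor regularity, since both follow from submodularity. When these properties fail, the error of any submodular approximation to expected sales grows linearly in the number of customers.

**Approximate and restricted submodularity.** In Section 4, we quantify this result for regular models.

- *Stability.* The largest violation of submodularity, over all inventories and demands, equals an explicit static quantity $\delta$. The model is within total variation distance $2\delta/\ell^2$ of a Markov chain model on every assortment, where $\ell$ is the smallest diversion ratio to the no-purchase option. The number of products does not appear in this bound.
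- *The role of capacity.* If sales are submodular only up to $C$ units, for every demand, then the distance is $e^{-\Omega(C)}$, for fixed $n$ and fixed lower bounds on $\ell$ and on the choice probabilities. A three-product example at distance $e^{-O(C)}$ shows that the decay is no faster than exponential.

**Logit families.** In Section 5, we apply the characterization to standard models. A mixture of $K\ge2$ MNL models with linearly independent positive weight vectors never has the transfer property when $n\ge K+2$. A nested logit model has it exactly when every nest with dissimilarity parameter below one contains at most two products. Among models with i.i.d. additive noise, continuous and of full support, only MNL has it for all sets of products and mean utilities.

**Technical ideas.** We first express the marginal value of a unit as the expectation of a matrix product, with one factor for each stock-out, taken in order of occurrence. We then observe that any stock-out order can be turned into any other by *adding* inventory. If adding inventory never raises a marginal value, all orders must give the same value. Finally, we show that this independence of order identifies the Markov chain models.

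### 1.2 Problem formulation

Let $N=[n]$ be the set of products, and let $0$ be the no-purchase option. We write $S+i$ and $S-i$ for adding and deleting a product, and $e_k$ for the $k$-th unit vector. A *choice model* $\phi$ assigns to each $S\subseteq N$ a probability row vector $\phi_S$, indexed by $N\cup\{0\}$ and supported on $S\cup\{0\}$. It is *regular* if $\phi_{S-i}(k)\ge\phi_S(k)$ for all $i\in S$ and $k\ne i$, including $k=0$. With $\|\cdot\|$ denoting half of the $\ell_1$ norm, we let
$$\operatorname{dist}(\phi,\phi')=\max_{S}\|\phi_S-\phi'_S\| .$$

**Consumption process.** The retailer stocks $U=(u_1,\dots,u_n)\in\mathbb Z_+^n$, a total of $|U|$ units. Then $M$ customers arrive one by one, where the *demand* $M$ is independent of their choices. A customer who finds the set $S$ in stock draws an option from $\phi_S$, and consumes one unit if this option is a product. Given a column vector of prices $r$ with $r_0=0$, the expected revenue is denoted by $f_M(U)$. The *expected sales* $g_M(U)$ correspond to $r_1=\dots=r_n=1$.

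**Submodularity.** For $u_i\ge1$, let $\nabla_if(U)=f(U)-f(U-e_i)$. A function $f$ is *submodular* if
$$\nabla_if(U')\le\nabla_if(U)\qquad\text{whenever } U\le U' \text{ and } u_i\ge1. \tag{1}$$
This is ordinary submodularity when each unit is treated as a separate element. Following Aouad et al. (2018), $f$ is *restricted-$C$-submodular* if (1) holds whenever $|U'|\le C$. It is *restricted-$C$-non-decreasing* if $\nabla_if(U)\ge0$ whenever $|U|\le C$. A model has the *transfer property* if, for all $C$, $r$ and $M$, the function $f_M$ has both restricted properties as soon as $f_1$ is restricted-$C$-non-decreasing.

**Markov chain models.** Such a model (Blanchet, Gallego and Goyal 2016) is given by an initial distribution $\lambda$ and a transition matrix $P$ on $N\cup\{0\}$, where state $0$ is absorbing and is reached almost surely from every state. A customer picks the first state of $S\cup\{0\}$ that the chain visits. Thus $\phi_S=\lambda H_S$, where $H_S(i,k)$ is the probability that this state is $k$ when the chain starts at $i$.

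**The nondegeneracy assumption.** A model is *nondegenerate* if
$$\phi_S(i)>0\quad\text{and}\quad\phi_{S-i}(0)>\phi_S(0)\qquad\text{for all } i\in S\subseteq N .$$
The model $\phi$ under study is assumed to be nondegenerate throughout, and we write $\alpha=\min_{S,\,i\in S}\phi_S(i)$.

**Remark.** Some assumption of this kind is needed. If customers always buy when anything is in stock, then $g_M(U)=\mathbb E[\min\{M,|U|\}]$, which is submodular however they choose.

### 1.3 Related literature

**Submodularity under dynamic substitution.** The closest work is that of Aouad et al. (2018) and Sun and Udwani (2026). The former proves the transfer property for MNL. The latter proves that sales are submodular under Markov chain models, and derives a $(1-1/e-\epsilon)$-approximation for uniform prices. For ranking-based models, it obtains a $(1-1/e)^2$-approximation through a submodular surrogate. Individual instances with non-submodular sales appear there and in Aouad, Levi and Segev (2019). Our contribution is the converse direction and its quantitative forms. We include a short proof of the forward direction, with prices, since it follows quickly from our marginal-value formula.

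Other approximation algorithms bypass the submodularity of the stochastic objective by using fluid relaxations (Sun, Udwani and Shen 2025, Feldman, Huang and Zhang 2026). The idea of tracking an inventory perturbation through successive stock-outs, and the monotone comparison of two inventories, go back to the sample-path analysis of Mahajan and van Ryzin (2001).

**The Markov chain model.** Blanchet et al. (2016) proposed this model as an approximation to arbitrary choice behavior, fitted from the assortments of sizes $n$ and $n-1$. The chain in our stability bound is exactly their fit. Gupta and Hsu (2017) study how to recover the parameters when the model is already known to be a Markov chain model. The adjusted prices in Section 3.4 are those of Désir, Goyal, Segev and Ye (2020).

## 2 Preliminaries

### 2.1 Diversion matrices and the order gap

For $j\in S$, define the vector of *diversion ratios*
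$$d_j^S=e_j+\frac{\phi_{S-j}-\phi_S}{\phi_S(j)} .$$
It describes where the demand for $j$ goes when this product is withdrawn. It is supported on $(S-j)\cup\{0\}$, and its entries sum to one. The model is regular exactly when all these vectors are non-negative. By nondegeneracy,
$$\ell=\min_{S,\,j\in S}d_j^S(0)>0 .$$

Let $D_j^S$ be the identity matrix with row $j$ replaced by $d_j^S$, so that $\phi_SD_j^S=\phi_{S-j}$. For a sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ of distinct products in $S$, let $[\sigma]$ be the set of its entries, and define
$$Q^S_\sigma=D_{\sigma_1}^{S}\,D_{\sigma_2}^{S-\sigma_1}\cdots D_{\sigma_m}^{S-\sigma_1-\cdots-\sigma_{m-1}},\qquad Q_\sigma=Q^N_\sigma,\qquad q_i(\sigma)=Q_\sigma(i,0).$$
Let $A=N\setminus[\sigma]$. Every row of $Q_\sigma$ sums to one and is supported on $A\cup\{0\}$. For $k\in A\cup\{0\}$, row $k$ equals $e_k$. In addition,
$$\phi_NQ_\sigma=\phi_A. \tag{2}$$

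In a regular model, one may picture a token that starts at $i$ and jumps according to the diversion ratios whenever its current product is withdrawn. Then $q_i(\sigma)$ is the probability that it ends at $0$. For any model, we define the *order gap*
$$\delta=\max\big\{q_i(\sigma')-q_i(\sigma)\;:\;i\in N,\ [\sigma']\subseteq[\sigma]\big\}\ \ge 0 .$$

### 2.2 The value of the last unit

The *stock-out sequence* $\sigma(U)$ lists the unstocked products by increasing index, followed by the products that sell out during the season, in order of depletion.

**Lemma 2.1.** *For any demand $M$ and any $U$ with $u_i\ge1$,*
$$\nabla_if_M(U)=r_i-\mathbb E\big[e_iQ_{\sigma(U)}\,r\big].$$
*In particular, $\nabla_ig_M(U)=\mathbb E[q_i(\sigma(U))]$.*

*Proof.* By conditioning, we may take $M$ to be deterministic. Let $S$ be the support of $U$, and let $\tau$ list the products that sell out. Since $e_iD_k^{T}=e_i$ for $k\neq i$, we have $e_iQ_{\sigma(U)}=e_iQ_\tau^S$. We prove by induction on $M$ that
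$$\nabla_if_M(U)=r_i-\mathbb E[e_iQ^S_\tau r].$$
With the convention $U-e_0=U$, both sides vanish for $i=0$. They also vanish for $M=0$.

Let $M\ge1$, and recall that $f_M(U)=\sum_k\phi_S(k)\,(r_k+f_{M-1}(U-e_k))$. If $u_i\ge2$, the vectors $U$ and $U-e_i$ have the same support, so
$$\nabla_if_M(U)=\sum_k\phi_S(k)\,\nabla_if_{M-1}(U-e_k).$$
If $u_i=1$, we substitute $\phi_{S-i}(k)=\phi_S(k)+\phi_S(i)d_i^S(k)$ for $k\ne i$, and use that $d_i^S$ sums to one, to obtain
$$\nabla_if_M(U)=\sum_{k\ne i}\phi_S(k)\,\nabla_if_{M-1}(U-e_k)+\phi_S(i)\Big[r_i-\sum_{k\in (S-i)\cup\{0\}}d_i^S(k)\big(r_k-\nabla_kf_{M-1}(U-e_i)\big)\Big].$$

Consider a first choice $k$ that does not deplete product $i$. It contributes to $Q^S_\tau$ either no factor or one that fixes $e_i$. By induction, $\nabla_if_{M-1}(U-e_k)$ is then the expectation of $r_i-e_iQ_\tau^Sr$ conditional on this choice.

If the first choice depletes $i$, then $\tau=(i,\tau')$. By induction, the bracketed term equals $r_i-\mathbb E[d_i^SQ^{S-i}_{\tau'}r]$. This is again the conditional expectation, because $d_i^S=e_iD_i^S$. Averaging over the first choice completes the induction.

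The formula for $g_M$ follows since the rows of $Q_\sigma$ sum to one. ■

**Lemma 2.2.** *If $\phi$ is regular and $U\le U'$, the two consumption processes can be coupled so that $[\sigma(U')]\subseteq[\sigma(U)]$.*

*Proof.* Suppose the current inventories are ordered, with supports $S\subseteq S'$. By regularity, $\phi_S(k)\ge\phi_{S'}(k)$ for all $k\in S\cup\{0\}$. We can therefore couple the next choices so that, whenever the customer facing $S'$ picks an option in $S\cup\{0\}$, the other customer picks it as well. In the remaining case, the first customer buys a product that the smaller inventory does not hold. Either way, the inventories remain ordered. ■

### 2.3 Two facts about Markov chain models

**Lemma 2.3.** *Let $\phi$ be a Markov chain model with $\phi_S(i)>0$ for all $i\in S$. Then $\phi$ is regular, and $Q_\sigma=H_{N\setminus[\sigma]}$ for every $\sigma$. Moreover, for distinct $i,j\notin A$ and $S=A+i+j$,*
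$$\phi_S-\phi_A=\frac{\phi_S(i)}{\phi_{A+i}(i)}\,(\phi_{A+i}-\phi_A)+\frac{\phi_S(j)}{\phi_{A+j}(j)}\,(\phi_{A+j}-\phi_A). \tag{3}$$

*Proof.* For any $A\subseteq S$, the strong Markov property gives $H_SH_A=H_A$. Hence $\phi_A=\phi_SH_A$, that is,
$$\phi_S-\phi_A=\sum_{k\in S\setminus A}\phi_S(k)\,(e_k-e_kH_A). \tag{4}$$
Applying (4) to the supersets $A+i$, $A+j$ and $A+i+j$ yields (3).

Taking $A=S-j$ in (4) gives $d_j^S=e_jH_{S-j}\ge0$, so the model is regular. It also follows that $D_j^S$ and $H_{S-j}$ agree on the rows in $S\cup\{0\}$, and thus $H_SD_j^S=H_{S-j}$. Since $H_N$ is the identity, the formula for $Q_\sigma$ follows. ■

## 3 The Characterization

**Theorem 3.1.** *For a nondegenerate choice model $\phi$, the following are equivalent.*

1. *$\phi$ is a Markov chain model.*
2. *$\phi$ has the transfer property.*
3. *The expected sales $g_M$ are submodular for every deterministic $M$.*
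4. *The order gap is $\delta=0$.*

*If these conditions fail, there is a constant $c=c(\phi)>0$ such that, for every sufficiently large deterministic $M$ and every submodular function $h$, we have $|g_M(U)-h(U)|\ge cM$ for some $U\in\{0,\dots,2M\}^n$.*

Deterministic demands have an increasing failure rate, so imposing this common assumption would not enlarge the class of models.

### 3.1 Overview of the proof

**Prescribing the stock-out order (Section 3.2).** The first step realizes any pair of sequences from the definition of $\delta$ by two ordered inventory vectors. Let $\rho=\lceil8/\alpha\rceil$.

**Lemma 3.2.** *Let $[\sigma']\subseteq[\sigma]$, and let $L\ge1$ and $M\ge L\rho^{2n}$ be integers. There are vectors $U\le U'$, with all coordinates in $[2L,2M]$, such that for every $i\in N$ and every integer $0\le t<L$,*
$$\Pr[\sigma(U-te_i)=\sigma]\ge1-ne^{-L}\qquad\text{and}\qquad\Pr[\sigma(U'-te_i)=\sigma']\ge1-ne^{-L}.$$

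**Recovering the chain (Section 3.3).** For a regular model, let $\hat\phi$ be the Markov chain model with $\lambda=\phi_N$ and $e_iP=d_i^N$ for $i\in N$. This chain is absorbed almost surely, since $P(i,0)\ge\ell$.

**Lemma 3.3.** *If $\delta=0$, then $\phi$ is regular. For every regular $\phi$, we have $\operatorname{dist}(\phi,\hat\phi)\le2\delta/\ell^2$.*

**The forward direction (Section 3.4).** The last ingredient extends the results of Aouad et al. (2018) and Sun and Udwani (2026).

**Lemma 3.4.** *Every nondegenerate Markov chain model has the transfer property.*

**Concluding the proof of Theorem 3.1.** Lemma 3.3 shows that condition 4 implies condition 1, and Lemma 3.4 shows that 1 implies 2. By nondegeneracy, $g_1$ is non-decreasing, so 2 implies 3.

Now suppose that $\delta>0$, and let $i,\sigma,\sigma'$ attain the maximum that defines it. Apply Lemma 3.2 with $L=\lfloor M/\rho^{2n}\rfloor$. The function $q_i$ takes finitely many values, so Lemma 2.1 gives
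$$\nabla_ig_M(U'-te_i)-\nabla_ig_M(U-te_i)\ \ge\ \delta/2\qquad\text{for all } 0\le t<L,$$
once $M$ is large enough. Summing over $t$,
$$\big(g_M(U')-g_M(U'-Le_i)\big)-\big(g_M(U)-g_M(U-Le_i)\big)\ \ge\ L\delta/2 .$$
For a submodular function $h$, the corresponding expression is at most zero. Thus $g_M$ and $h$ differ by at least $L\delta/8=\Omega(M)$ at one of these four vectors. This proves the last assertion of the theorem, and in particular that 3 implies 4. ■

### 3.2 Prescribing the stock-out order

*Proof of Lemma 3.2.* Let $L'\ge L$ be an integer with $L'\rho^n\le M$. Call an inventory vector *$(\sigma,L')$-staggered* if each product $\sigma_s$ has between $L'\rho^{s-1}$ and $2L'\rho^{s-1}$ units, and every other product has more than $M$ units. We claim that its stock-out sequence is $\sigma$ with probability at least $1-ne^{-L}$.

Products outside $[\sigma]$ cannot sell out. While $\sigma_s$ is in stock, each customer buys it with conditional probability at least $\alpha$. The probability that it survives the first $L'\rho^s$ customers is therefore at most
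$$\Pr\big[\mathrm{Bin}(L'\rho^s,\alpha)<2L'\rho^{s-1}\big].$$
This binomial has mean $m\ge8L'\rho^{s-1}$, and the threshold is at most $m/4$. By Chernoff's bound, the probability is at most $e^{-9m/32}\le e^{-L}$.

On the other hand, $\sigma_{s+1}$ cannot sell out before customer $L'\rho^s$, and no customer depletes two products. A union bound proves the claim.

Now set
$$u_{\sigma_s}=2L\rho^{s-1},\qquad u'_{\sigma'_s}=2L\rho^{n+s-1},$$
and let all remaining coordinates of $U$ and $U'$ be $2M$. Since $[\sigma']\subseteq[\sigma]$, we have $U\le U'$. For $0\le t<L$, the vector $U-te_i$ is $(\sigma,L)$-staggered, and $U'-te_i$ is $(\sigma',L\rho^n)$-staggered. ■

### 3.3 Recovering the chain

The order gap involves only column $0$ of the matrices $Q_\sigma$. The other columns are exposed by letting additional products sell out afterwards.

*Proof of Lemma 3.3.* We proceed in three steps.

**Step 1: Regularity.** Suppose that $\delta=0$. Let $i,k\in S$ be distinct products, and let $\pi$ be an ordering of $N\setminus S$. Then
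$$0\le q_i(\pi,i,k)-q_i(\pi,i)=d_i^S(k)\cdot d_k^{S-i}(0).$$
The last factor is positive, so $d_i^S(k)\ge0$. Since $d_i^S(0)>0$ as well, the model is regular.

From this point on, $\phi$ is regular and $\delta$ is arbitrary. All diversion matrices are now stochastic, and $\ell\le1$.

**Step 2: The order hardly affects any column.** Let $\sigma$ and $\sigma'$ be two orderings of $N\setminus A$. We show that, for every $i$,
$$\|e_iQ_{\sigma'}-e_iQ_{\sigma}\|\le\delta/\ell. \tag{5}$$
The vector $\xi=e_iQ_{\sigma'}-e_iQ_\sigma$ is supported on $A\cup\{0\}$ and sums to zero. By swapping the two orderings if necessary, we may assume that $\xi(0)\ge0$. Letting $B=\{k\in A:\xi(k)>0\}$, we then have $\|\xi\|=\xi(0)+\sum_{k\in B}\xi(k)$.

Append the same ordering $\tau$ of $B$ to both sequences. For $k\in A\setminus B$, we have $Q^A_\tau(k,0)=0$. For $k\in B$, we have $Q^A_\tau(k,0)\ge\ell$, since the withdrawal of $k$ sends a mass of at least $\ell$ to state $0$, where it stays. Consequently,
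$$\delta\ \ge\ q_i(\sigma',\tau)-q_i(\sigma,\tau)=\xi(0)+\sum_{k\in B}\xi(k)\,Q_\tau^A(k,0)\ \ge\ \ell\,\|\xi\| .$$

**Step 3: Comparison with the hitting probabilities.** Fix $A\neq N$ and an ordering $\sigma$ of $N\setminus A$. For $i\in N\setminus A$, let $\sigma'$ be an ordering of the same set that starts with $i$. Since $d_i^N(i)=0$, we have $e_iD_i^N=d_i^N=d_i^ND_i^N$, and hence $e_iQ_{\sigma'}=d_i^NQ_{\sigma'}$. Applying (5) to both sides of this equation gives
$$\|e_iQ_\sigma-d_i^NQ_\sigma\|\le2\delta/\ell .$$

The matrix $H_A$ of the chain $\hat\phi$ satisfies the same relation exactly, that is, $e_iH_A=d_i^NH_A$. It also agrees with $Q_\sigma$ on the rows in $A\cup\{0\}$. Let $\eta=\max_{k}\|e_kQ_\sigma-e_kH_A\|$. For every $i\in N\setminus A$,
$$\|e_iQ_\sigma-e_iH_A\|\le\frac{2\delta}{\ell}+\sum_{k\in N\setminus A}d_i^N(k)\,\eta\le\frac{2\delta}{\ell}+(1-\ell)\eta .$$
It follows that $\eta\le2\delta/\ell^2$. By (2), $\|\phi_A-\hat\phi_A\|=\|\phi_N(Q_\sigma-H_A)\|\le\eta$. ■

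### 3.4 The forward direction

*Proof of Lemma 3.4.* Suppose that $f_1$ is restricted-$C$-non-decreasing. Let $|A|<C$ and $k\in N\setminus A$. By (4),
$$0\le\phi_{A+k}\,r-\phi_A\,r=\phi_{A+k}(k)\,(r_k-e_kH_Ar),$$
so $r_k\ge e_kH_Ar$. The vector $r-H_Ar$ vanishes on $A\cup\{0\}$. Therefore, for every $i$,
$$e_iH_{A+k}r-e_iH_Ar=e_iH_{A+k}(r-H_Ar)=H_{A+k}(i,k)\,(r_k-e_kH_Ar)\ge0 .$$
Thus $e_iH_Ar$ is non-decreasing in $A$ over sets of at most $C$ products.

Let $A(U)$ be the random set of products in stock at the end of the season. Lemmas 2.1 and 2.3 give
$$\nabla_if_M(U)=r_i-\mathbb E\big[e_iH_{A(U)}r\big].$$
Let $U\le U'$ with $u_i\ge1$ and $|U'|\le C$, and let $S'$ be the support of $U'$. Under the coupling of Lemma 2.2, we have $A(U)\subseteq A(U')\subseteq S'$. Since $|S'|\le C$ and $e_iH_{S'}r=r_i$, we conclude that $\nabla_if_M(U)\ge\nabla_if_M(U')\ge0$. ■

## 4 Approximate and Restricted Submodularity

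**Stability.** For regular models, the order gap measures the failure of submodularity exactly.

**Theorem 4.1.** *For a regular nondegenerate model,*
$$\sup\big\{\nabla_ig_M(U')-\nabla_ig_M(U)\big\}=\delta,$$
*where the supremum is over all demands $M$, products $i$, and vectors $U\le U'$ with $u_i\ge1$. Consequently, if expected sales never violate (1) by more than $\epsilon$, then $\operatorname{dist}(\phi,\hat\phi)\le2\epsilon/\ell^2$.*

*Proof.* By Lemma 2.1, the difference equals $\mathbb E[q_i(\sigma(U'))-q_i(\sigma(U))]$. Under the coupling of Lemma 2.2, the integrand is at most $\delta$.

Conversely, apply Lemma 3.2 to a maximizing triple $i,\sigma,\sigma'$, with $M=L\rho^{2n}$. Since $q_i$ takes values in $[0,1]$, we obtain
$$\nabla_ig_M(U')-\nabla_ig_M(U)\ge\delta-2ne^{-L},\qquad\text{where } |U'|\le2nL\rho^{2n}. \tag{6}$$
Letting $L\to\infty$ proves the equality. The last claim follows from Lemma 3.3. ■

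**The role of capacity.** The algorithms of Aouad et al. (2018) need submodularity only up to the capacity. This weaker requirement admits additional models, but only exponentially close ones.

**Theorem 4.2.**

*(a) Let $\phi$ be regular and nondegenerate. If $g_M$ is restricted-$C$-submodular for every deterministic $M$, then*
$$\operatorname{dist}(\phi,\hat\phi)\le\frac{4n}{\ell^2}\,\exp\Big(-\Big\lfloor\frac{C}{2n\rho^{2n}}\Big\rfloor\Big).$$

*(b) For every $C\geq 1$, there is a regular model with $n=3$ and $\alpha,\ell\ge1/5$ such that $g_M$ is restricted-$C$-submodular for every demand, although the model is at distance $\Omega(40^{-C})$ from every Markov chain model.*

*Proof.* For part (a), let $L=\lfloor C/(2n\rho^{2n})\rfloor$. If $L\ge1$, the vector $U'$ in (6) has at most $C$ units, so $\delta\le2ne^{-L}$. If $L=0$, this bound holds because $\delta\le1$. It remains to apply Lemma 3.3. Part (b) is proved in Appendix A.1. ■

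## 5 Consequences for Logit Families

By Theorem 3.1, the static identity (3) is necessary for sales to be submodular under every demand. We use this test, along with the order gap, to settle three standard families. All weights below are positive, and all models are nondegenerate.

### 5.1 Mixtures of MNL models

Consider $K$ customer segments, with probabilities $\pi_\theta>0$ and weight vectors $w^\theta=(w^\theta_0,\dots,w^\theta_n)$, where $w_0^\theta=1$. For $k\in S\cup\{0\}$,
$$\phi_S(k)=\sum_{\theta}\pi_\theta\,\frac{w_k^\theta}{1+\sum_{j\in S}w_j^\theta}.$$

**Theorem 5.1.** *If $K\ge2$, $n\ge K+2$, and $w^1,\dots,w^K$ are linearly independent, then $g_M$ is not submodular for any sufficiently large deterministic $M$. In particular, this applies to any two distinct segments when $n\ge4$.*

*Proof.* By Theorem 3.1, it suffices to derive a contradiction from the assumption that $\phi$ is a Markov chain model. Let $a^\theta$ be the vector $w^\theta$ scaled to sum to one. The matrix with rows $a^1,\dots,a^K$ has rank $K$. Call a pair of products *removable* if this matrix still has rank $K$ after their two columns are deleted.

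Let $\{i,j\}$ be removable. Apply (3) with $S=N$, and let $\beta_i,\beta_j\in(0,1)$ be the two coefficients on its right-hand side. In each coordinate $k\notin\{i,j\}$, the identity reads
$$\sum_\theta\frac{\pi_\theta\,a_k^\theta}{1-a_i^\theta-a_j^\theta}\left(\frac{\beta_ia_i^\theta}{1-a_j^\theta}+\frac{\beta_ja_j^\theta}{1-a_i^\theta}-a_i^\theta-a_j^\theta\right)=0 .$$
By removability, the term in parentheses vanishes for every $\theta$. Dividing it by $a_i^\theta a_j^\theta$ gives
$$\left(\frac{\beta_i}{1-a_j^\theta}-\frac{1-\beta_i}{a_j^\theta}\right)+\left(\frac{\beta_j}{1-a_i^\theta}-\frac{1-\beta_j}{a_i^\theta}\right)=0 .$$
The first summand is strictly increasing in $a_j^\theta$, and the second is strictly increasing in $a_i^\theta$. Hence, for any two segments $\theta$ and $\theta'$,
$$\operatorname{sign}(a_i^\theta-a_i^{\theta'})=-\operatorname{sign}(a_j^\theta-a_j^{\theta'}). \tag{7}$$

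Choose a column basis $B$ that contains column $0$. At least three products lie outside $B$, and any two of them form a removable pair. Three signs can satisfy (7) pairwise only if all are zero. Thus every column outside $B$ is constant.

Since the rows sum to one, the sum of the columns in $B$ is constant as well. Each column outside $B$ is therefore a positive multiple of this sum, and can replace any single column of the basis. It follows that $\{i,k\}$ is removable for all products $i\notin B$ and $k\in B$. By (7), column $k$ is constant. All rows are then equal, which contradicts $K\ge2$. ■

### 5.2 Nested logit models

Here, the products are partitioned into nests $N_s$, with dissimilarity parameters $\mu_s\in(0,1]$. Let $y_s(S)=\sum_{k\in S\cap N_s}w_k$. Then
$$\phi_S(0)=\frac1{1+\sum_sy_s(S)^{\mu_s}},\qquad\phi_S(k)=\phi_S(0)\,w_k\,y_s(S)^{\mu_s-1}\quad\text{for } k\in S\cap N_s .$$

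**Theorem 5.2.** *Under this nested logit model, $g_M$ is submodular for every demand if and only if each nest with $\mu_s<1$ has at most two products. In all cases, letting $\mu=\min_s\mu_s$, we have $\nabla_ig_M(U)\ge\mu\cdot\nabla_ig_M(U')$ whenever $U\le U'$ and $u_i\ge1$. No larger function of $\mu$ can replace this factor.*

The proof, given in Appendix A.2, computes $q_i(\sigma)$ in closed form.

### 5.3 Independent additive noise

Let $F$ be a continuous and strictly increasing distribution function on $\mathbb R$. Suppose that option $k$ has utility $a_k+\varepsilon_k$, where $a_0=0$ and the $\varepsilon_k$ are independent with law $F$. Each customer picks the available option of highest utility. The replication argument below is in the spirit of Yellott (1977).

**Theorem 5.3.** *In this family, expected sales are submodular for all $n$, all mean utilities and all demands if and only if $F$ is a Gumbel distribution, in which case the model is MNL.*

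*Proof.* Sufficiency is the result of Aouad et al. (2018). For necessity, fix $a\in\mathbb R$, and offer one product of mean $a$ along with $m$ products of mean $0$. Let $p_m$ be the no-purchase probability. By symmetry, it is also the choice probability of each product of mean $0$.

Adding two more such products, coordinate $0$ of (3) gives
$$p_{m+2}-p_m=2\,\frac{p_{m+2}}{p_{m+1}}\,(p_{m+1}-p_m),\qquad\text{that is,}\qquad\frac1{p_m}+\frac1{p_{m+2}}=\frac2{p_{m+1}} .$$
Thus $1/p_m$ is affine in $m$. The product of mean $a$ is chosen with probability $1-(m+1)p_m=\mathbb E[F(a+\varepsilon)^{m+1}]$, which is positive and tends to zero. This forces $1/p_m=m+1+\kappa$ for some $\kappa=\kappa(a)>0$, and so
$$\mathbb E[F(a+\varepsilon)^{m+1}]=\frac{\kappa}{m+1+\kappa}\qquad\text{for all } m\ge0 .$$

A law on $[0,1]$ is determined by its moments, so $F(a+\varepsilon)$ has distribution function $y^\kappa$. Equivalently, $F(x-a)=F(x)^{\kappa(a)}$ for all $x$. Each increment of the continuous function $\log(-\log F)$ thus depends only on the step length. This function is therefore affine, and $F$ is Gumbel. ■

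## 6 Concluding Remarks

**The reach of submodular methods.** Among nondegenerate models, Theorem 3.1 determines how far the transfer property of Aouad et al. (2018) extends. It covers the Markov chain models and no others. Outside this class, submodular surrogates can still give constant-factor guarantees, as Sun and Udwani (2026) show. However, no such surrogate approximates expected sales uniformly with a relative error that vanishes as demand grows.

**Open questions.** Our results do not cover degenerate models, such as sparse distributions over preference lists, where some stock-out orders cannot occur. It would be interesting to characterize submodularity there. We also do not know the correct dependence on $n$ of the exponent in Theorem 4.2(a).

## A Additional Proofs

### A.1 Proof of Theorem 4.2(b)

**The model.** Let $\epsilon=40^{-C}/2$. In an assortment of size $1$, $2$ or $3$, each product is chosen with probability $1/2$, $1/3$ or $1/(4+\epsilon)$, respectively. Every available option then has probability at least $1/5$.

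From the full assortment, the diversion ratio is $(1+\epsilon)/3$ to each other product and $(1-2\epsilon)/3$ to option $0$. From a pair, both ratios are $1/2$. Hence the model is regular, with $\alpha,\ell\ge1/5$.

Take $A=\{k\}$ in (3). In coordinate $k$, the left-hand side minus the right-hand side equals $2/(4+\epsilon)-1/2$, whose absolute value is at least $\epsilon/10$. Among models within distance $1/10$ of ours, this expression is Lipschitz in the choice probabilities, with an absolute constant. By Lemma 2.3, it vanishes for each Markov chain model among them. The distance to every Markov chain model is therefore $\Omega(\epsilon)$.

**Reduction to two events.** We have $q_i(\sigma)=0$ if $i\notin[\sigma]$, and $q_i(\sigma)=1$ if $[\sigma]=N$. For $l\ne i$, the remaining values are
$$q_i(i)=\frac{1-2\epsilon}3,\qquad q_i(i,l)=\frac{1-\epsilon}2,\qquad q_i(l,i)=\frac12 .$$

It suffices to verify (1) for deterministic $M$ and $U'=U+e_j$, where $|U'|\le C$ and possibly $j=i$. Couple the two processes as in Lemma 2.2, and let $Z=q_i(\sigma(U))-q_i(\sigma(U'))$. By Lemma 2.1, we must show that $\mathbb E[Z]\ge0$.

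From the values above, $Z\ge-\epsilon/2$ always holds. Moreover, $Z<0$ only if both sequences consist of the same two products, including $i$, in different orders. One of these products must be $j$, since the two processes make identical choices as long as $j$ is in stock in the smaller one. Thus $Z<0$ implies, for some $k\notin\{i,j\}$, the event
$$\mathcal E_k=\{\text{the process started from } U' \text{ ends with assortment }\{k\}\}.$$
We only need to consider those $k\notin\{i,j\}$ with $\Pr[\mathcal E_k]>0$, and we are done if there are none. For such a product, let $u=u_k=u'_k\ge1$ and $W=|U'|-u$. Note that $1\le W\le M$.

Let $\mathcal S_k$ be the event that, in the larger process, the first $W-1$ customers buy the $W-1$ units that $U$ holds outside product $k$, in a fixed order. On this event, the smaller process makes the same choices. The two assortments then become $\{k\}$ and $\{j,k\}$.

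**Case 1: $M\le C$.** With probability at least $5^{-C}$, the event $\mathcal S_k$ occurs and no later customer buys. In this case $Z\ge(1-\epsilon)/2-(1-2\epsilon)/3\ge1/6$. Hence $\mathbb E[Z]\ge5^{-C}/6-\epsilon/2\ge0$.

**Case 2: $M>C$.** Let $\mathcal G_k$ be the event that all of the following hold:

- $\mathcal S_k$ occurs.
- Customer $W$ buys $j$ in the larger process and $k$ in the smaller one.
- Exactly $u-1$ of the remaining customers buy $k$ in the larger process.

Given that customer $W$ buys $j$ in the larger process, the coupled purchase of $k$ has probability $1/2$. On $\mathcal G_k$, the smaller process ends empty while the larger one retains a unit of $k$, so $Z\ge1/2$. Writing $\Gamma=2^{-M}\binom{M-W}{u-1}$, we have
$$\Pr[\mathcal G_k]\ge\tfrac12\,5^{-C}\,\Gamma .$$

To bound $\Pr[\mathcal E_k]$, let $T$ be the number of customers who face at least two products in the larger process. Each of them buys with probability at least $2/3$. Therefore, $T$ is stochastically dominated by a sum of $C$ independent geometric variables with parameter $2/3$, which gives $\mathbb E[2^T]\le4^C$. On $\mathcal E_k$, the last $M-T$ customers all face $\{k\}$, and fewer than $u$ of them buy. Hence
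$$\Pr[\mathcal E_k]\le\mathbb E\big[2^{T-M}\big]\sum_{a<u}\binom Ma\le4^C\cdot2^C\cdot\Gamma .$$
The second inequality holds because every subset of $[M]$ with fewer than $u$ elements is contained in $[W]\cup Y$ for some $(u-1)$-subset $Y$ of $[M]\setminus[W]$, and $W+u\le C$.

It follows that $\Pr[\mathcal E_k]\le\Pr[\mathcal G_k]/\epsilon$. Since the events $\mathcal G_k$ are disjoint,
$$\mathbb E[Z]\ge\sum_k\Big(\frac12\Pr[\mathcal G_k]-\frac\epsilon2\Pr[\mathcal E_k]\Big)\ge0 .\qquad■$$

### A.2 Proof of Theorem 5.2

**An invariant vector.** Fix a nest $N_s$. Let $b_S$ be the row vector with entries $w_ky_s(S)^{\mu_s-1}$ on $S\cap N_s$ and zeros elsewhere. Let $c_S=b_S-y_s(S)^{\mu_s}\phi_S$, whose entries sum to zero. We claim that
$$c_SD_j^S=c_{S-j}\qquad\text{for every } j\in S. \tag{8}$$
If $j\notin N_s$, this holds because $y_s$ is unchanged, the vector $b_S=b_{S-j}$ has a zero in coordinate $j$, and $\phi_SD_j^S=\phi_{S-j}$. If $j\in N_s$, write
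$$c_S=\Big(\frac1{\phi_S(0)}-y_s(S)^{\mu_s}\Big)\phi_S-\Big(\frac{\phi_S}{\phi_S(0)}-b_S\Big).$$
Neither expression in parentheses depends on $S\cap N_s$, and the second has a zero in coordinate $j$. So (8) holds in this case too.

**A formula for $q_i$.** Let $i\in S\cap N_s$ and $y=y_s(S-i)$. Set $t(0)=0$, and for $y>0$ let
$$t(y)=\frac{(y+w_i)^{1-\mu_s}-y^{1-\mu_s}}{w_i}.$$
By concavity, $0\le t(y)\,y^{\mu_s}\le1-\mu_s$. We claim that
$$d_i^S=\phi_{S-i}+t(y)\,c_{S-i}. \tag{9}$$
For any option $k\notin N_s$, including $k=0$, direct substitution gives
$$d_i^S(k)=\phi_{S-i}(k)\cdot\frac{(y+w_i)^{\mu_s}-y^{\mu_s}}{w_i(y+w_i)^{\mu_s-1}}=\phi_{S-i}(k)\,\big(1-t(y)y^{\mu_s}\big),$$
as required. On $(S-i)\cap N_s$, both sides of (9) are proportional to the weights. Both sides also sum to one, so they agree there as well. In particular, $d_i^S\ge0$, and the model is regular.

Now let $i\in[\sigma]$, $A=N\setminus[\sigma]$ and $x=y_s(A)$. Let $y\ge x$ be the weight remaining in the nest just after $i$ is withdrawn. By (8) and (9), we have $e_iQ_\sigma=\phi_A+t(y)c_A$, and hence
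$$q_i(\sigma)=\phi_A(0)\,\big(1-t(y)\,x^{\mu_s}\big)\ \in\ \big[\mu_s\phi_A(0),\ \phi_A(0)\big]. \tag{10}$$

**When the order gap vanishes.** If $\mu_s=1$ or $x=0$, the second factor in (10) equals one. If the nest has two products and $x>0$, then $y=x$ is the weight of the other product, and this factor is a constant in $(0,1]$. Thus, when $\mu_s=1$ or $|N_s|\le2$, the quantity $q_i(\sigma)$ is a non-decreasing function of the set $[\sigma]$. If this holds for every nest, then $\delta=0$.

Suppose instead that $\mu_s<1$ and $|N_s|\ge3$, and take distinct $i,j\in N_s$. The sequences $(i,j)$ and $(j,i)$ give the same $x>0$ but different values of $y$. Since $t$ is strictly decreasing on $(0,\infty)$, we get $\delta>0$. The first assertion now follows from Theorem 3.1.

**The factor $\mu$.** If $[\sigma']\subseteq[\sigma]$, then (10) gives $q_i(\sigma)\ge\mu\,q_i(\sigma')$. Lemmas 2.1 and 2.2 turn this into the stated inequality.

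For tightness, take a single nest $\{i,j,k\}$ with parameter $\mu$, and let $w_k=1$, $w_i\to0$ and $w_j\to\infty$. By (10), $q_i(j,i)/q_i(i,j)\to\mu$. For any fixed weights, Lemma 3.2 with $\sigma=(j,i)$, $\sigma'=(i,j)$ and $L\to\infty$ makes $\nabla_ig_M(U)/\nabla_ig_M(U')$ converge to this ratio. ■

## References

Aouad, A., Levi, R. and Segev, D. (2018), 'Greedy-like algorithms for dynamic assortment planning under multinomial logit preferences', *Operations Research* **66**(5), 1321–1345.

Aouad, A., Levi, R. and Segev, D. (2019), 'Approximation algorithms for dynamic assortment optimization models', *Mathematics of Operations Research* **44**(2), 487–511.

Blanchet, J., Gallego, G. and Goyal, V. (2016), 'A Markov chain approximation to choice modeling', *Operations Research* **64**(4), 886–905.

Désir, A., Goyal, V., Segev, D. and Ye, C. (2020), 'Constrained assortment optimization under the Markov chain-based choice model', *Management Science* **66**(2), 698–721.

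Feldman, J., Huang, Y. and Zhang, H. (2026), Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Gupta, A. and Hsu, D. (2017), Parameter identification in Markov chain choice models. arXiv:1706.00729.

Mahajan, S. and van Ryzin, G. (2001), 'Stocking retail assortments under dynamic consumer substitution', *Operations Research* **49**(3), 334–351.

Sun, S. and Udwani, R. (2026), Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

Sun, S., Udwani, R. and Shen, Z.-J. M. (2025), A unified algorithmic framework for dynamic assortment optimization under MNL choice, *in* 'Proceedings of the 26th ACM Conference on Economics and Computation'. Full version: arXiv:2404.03604.

Yellott, J. I. (1977), 'The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution', *Journal of Mathematical Psychology* **15**(2), 109–144.
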